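\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\title{Best of Both Worlds in Online Control:\\ A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the link between regret and competitive ratio in the control of linear dynamical systems. Goel, Agarwal, Singh and Hazan showed that a disturbance-action controller (DAC) with logarithmic memory nearly matches the cost of the optimal competitive policy. We give a proof of their theorem that consists of one convexity inequality and one crude cost bound. It needs no auxiliary lemma and no comparison of trajectories, and it gives a smaller error. The same argument handles an arbitrary stabilizing controller. We also show, by changing a single perturbation, that the infinite-horizon competitive ratio holds on every finite horizon with no additive loss. Their best-of-both-worlds guarantees then follow directly from known regret bounds.
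\end{abstract}

\section{Introduction}

An online controller is commonly judged in one of two ways. Its regret is the amount by which its cost exceeds that of the best policy in a fixed class. Its competitive ratio is the factor by which its cost can exceed that of the best sequence of actions chosen with full knowledge of the future.

Goel, Agarwal, Singh and Hazan \cite{GASH23} showed that one algorithm can do well by both standards. Their main theorem says that the optimal competitive policy of \cite{GH21} is approximately a disturbance-action controller (DAC). A learner with low regret against DACs therefore inherits the optimal competitive ratio, up to an additive term.

Their DAC is obtained by cutting off the memory of the competitive policy after $H$ steps. To bound the cost of this truncation they expand both trajectories as double sums and then make four estimates: the gap between the states, the gap between the actions, the size of a trajectory, and the change in a quadratic cost under a small displacement.

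We show that the size estimate alone is enough. The truncated policy is a \emph{convex combination} of the competitive policy and a third policy, and the weight on the third policy is exponentially small in $H$. Costs are convex and nonnegative, so a crude bound on the cost of that third policy finishes the proof. The whole argument is in Section~\ref{sec:proof}.

The applications become shorter as well. The extension to an arbitrary stabilizing controller needs no second error analysis, and the passage from infinite to finite horizon needs no estimate at all.

\subsection{Related work}

{\bf Online control and truncation.} DACs were introduced in \cite{ABHKS19}, where truncation is used to approximate state-feedback policies. Versions for linear controllers with internal state appear in \cite{SSH20,GHM20}. These arguments compare trajectories and then apply a Lipschitz bound on the cost. The most economical form we know subtracts the two state recursions instead of expanding them, as in \cite[Lemma 4]{AN26} for scalar storage systems with Lipschitz costs. For quadratic costs, which are only locally Lipschitz, that route still makes all four estimates above.

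{\bf Competitive control.} The competitive policy is due to Goel and Hassibi \cite{GH21}; an explicit formula for the optimal ratio is given in \cite{SLH22}. The approximation theorem, the choice of DAC weights and the reduction to regret minimization all come from \cite{GASH23}. That paper passes to a finite horizon using estimates of Foster and Simchowitz \cite{FS20} on the offline optimal trajectory, which we do not need.

{\bf Convexity.} That the cost is convex in the inputs added to a fixed feedback law is the basis of the DAC method \cite{ABHKS19}. Extending a segment beyond one of its endpoints is the classical way to show that a bounded convex function is locally Lipschitz \cite[Theorem 10.4]{Roc70}. Our contribution is to apply this device to the total cost, in place of the comparison of trajectories.

\section{Preliminaries}

We use the setting of \cite{GASH23}. The state $x_t\in\reals^m$ and action $u_t\in\reals^n$ satisfy
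\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\]
where $\|A\|,\|B\|\le\kappa$. The perturbations are arbitrary subject to $\|w_t\|\le W$, and we set $w_t=0$ for $t\le 0$. A policy $\pi$ pays
\[
J_T(\pi|w_{1:T})=\sum_{t=1}^T \left(x_t^\top Qx_t+u_t^\top Ru_t\right),\qquad \beta I\succeq Q,R\succeq\mu I\succ 0 .
\]
Norms are Euclidean for vectors and spectral for matrices. We write $b=\max(1,\beta)$.

\subsection{Policy classes}

\begin{definition}
Let $\kappa\ge1$ and $0<\gamma\le 1/2$. A matrix $\KK$ is \emph{$(\kappa,\gamma)$-strongly stable} for $(A,B)$ if $\|\KK\|\le\kappa$ and $A+B\KK=SLS^{-1}$ with $\|S\|\|S^{-1}\|\le\kappa$ and $\|L\|\le1-\gamma$.
\end{definition}

Such a matrix satisfies $\|(A+B\KK)^i\|=\|SL^iS^{-1}\|\le\kappa(1-\gamma)^i$ for all $i\ge0$. We write $\mathcal K$ for the class of $(\kappa,\gamma)$-strongly stable state-feedback policies.

\begin{definition}
Fix a $(\kappa,\gamma)$-strongly stable $\KK$. The \emph{$(H,\theta,\gamma')$-DAC class with stabilizing component $\KK$} consists of the policies
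\[
u_t=\KK x_t+\sum_{i=0}^{H-1}M^{[i]}w_{t-1-i},\qquad \|M^{[i]}\|\le\theta(1-\gamma')^i .
\]
\end{definition}

\subsection{Performance measures}

{\bf Competitive ratio.} Let $OPT_*(w_{1:T})$ be the least cost of any sequence of actions under $w_{1:T}$, and define $J_\infty$ and $OPT_*(w_{1:\infty})$ likewise for an infinite horizon. A policy $\cA$ with infinite-horizon competitive ratio $\alpha^*$ satisfies
\begin{equation}\label{eq:cr}
J_\infty(\cA|w_{1:\infty})\le\alpha^*\cdot OPT_*(w_{1:\infty})
\end{equation}
for every finitely supported $w_{1:\infty}$. The bound $W$ plays no part here, since for a linear policy both sides scale quadratically with $w$.

\medskip\noindent
{\bf Regret.} The regret of a learner $\cL$ against a class $\Pi$ is
\[
R_{T,\Pi}(\cL|w_{1:T})=J_T(\cL|w_{1:T})-\min_{\pi\in\Pi}J_T(\pi|w_{1:T}).
\]

\subsection{The optimal competitive policy}

From now on $\cA$ is the strictly causal policy with the optimal infinite-horizon ratio $\alpha^*$ constructed in \cite{GH21}. In the form used in \cite{GASH23}, it plays
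\begin{equation}\label{eq:policy}
u_t=\Kh_0(x_t-\nu_t)+\Kh_1\Sigma^{-1/2}Q^{1/2}\nu_t,\qquad
\nu_{t+1}=(A-KQ^{1/2})\nu_t+w_t,\qquad \nu_1=0 .
\end{equation}
The matrices $K$, $\Kh=[\Kh_0\ \ \Kh_1]$ and $\Sigma=I+Q^{1/2}PQ^{1/2}$, where $P\succeq0$, come from Riccati equations. Our approximation results use only the form \eqref{eq:policy}, the inequality $\Sigma\succeq I$, and the standing assumption of \cite{GASH23}, which we adopt throughout.

\begin{assumption}\label{as}
The matrices $\Kh_0$ and $-K^\top$ are $(\kappa,\gamma)$-strongly stable for $(A,B)$ and $(A^\top,Q^{1/2})$ respectively, and $\|\Kh\|\le\kappa$.
\end{assumption}

\subsection{Low-regret algorithms}\label{sec:regret}

The applications rely on the following published bounds, quoted in the form used in \cite{GASH23}. They play no part in the main theorem. Let $\cM$ be a DAC class whose parameters $H,\theta,1/\gamma'$ are polynomial in the system constants and $\log T$. There are efficient learners with regret at most $R_T$ against $\mathcal K\cup\cM$ in each of the following cases. Here $\tilde O$ hides logarithms and polynomials in $m,n,\beta,\kappa,\gamma^{-1}$ and, where it appears, $k$.
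\begin{enumerate}
\item[(a)] If $(A,B)$ is known, then $R_T=\tilde O\big(W^2\min\{\sqrt T,\poly(\mu^{-1})\polylog T\}\big)$ \cite{ABHKS19,Sim20}.
\item[(b)] If $(A,B)$ is unknown but $(k,\kappa)$-strongly controllable in the sense of \cite{HKS20}, and $\KK$ is given, then $R_T=\tilde O\big(W^2\min\{T^{2/3},\poly(\mu^{-1})\sqrt T\}\big)$ \cite{HKS20,Sim20}.
\item[(c)] If in case (b) the learner must find its own $\KK$, then $R_T$ increases by an additive $2^{\poly(m,n,\beta,k,\kappa,\gamma^{-1})}$ \cite{CH21}.
\end{enumerate}

\section{Statement of results}

\subsection{Main Result}

\begin{theorem}[The competitive policy is approximately a DAC]\label{thm:main}
Fix $T$, $W$ and an integer $H\ge0$. Let $\theta=2\kappa^2\sqrt b$, and let $\cM$ be the $(H,\theta,\gamma)$-DAC class with stabilizing component $\KK=\Kh_0$. There is a policy $\pi\in\cM$ such that, for all $w_{1:T}$ with $\|w_t\|\le W$,
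\begin{equation}\label{eq:main}
\big|J_T(\pi|w_{1:T})-J_T(\cA|w_{1:T})\big|\le\frac{100\,W^2\kappa^{10}b^2\,T}{\gamma^4}\,(1-\gamma)^H .
\end{equation}
In particular, for $\varepsilon>0$ we have $J_T(\pi|w_{1:T})<J_T(\cA|w_{1:T})+\varepsilon$ whenever
\begin{equation}\label{eq:H}
H\ \ge\ \frac{1}{-\log(1-\gamma/2)}\,\log\frac{1088\,W^2\kappa^{11}b^2\,T}{\gamma^4\varepsilon}.
\end{equation}
\end{theorem}

The last sentence is the main theorem of \cite[Theorem 6]{GASH23}, with the same hypotheses, policy class and memory.\footnote{The prefactor in \eqref{eq:H} is printed there as $\log(1-\gamma/2)^{-1}$; we use the sign that its proof requires. The threshold may also be rounded down, since this at most doubles the right side of \eqref{eq:main}.} Inequality \eqref{eq:main} improves the constant, the power of $\kappa$ and the rate of decay.

\subsection{Best-of-Both-Worlds in Known Systems}

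\begin{theorem}[Low regret implies the optimal ratio]\label{thm:known}
For every $T$ and $w_{1:T}$,
\begin{equation}\label{eq:finite}
J_T(\cA|w_{1:T})\le\alpha^*\cdot OPT_*(w_{1:T}).
\end{equation}
Hence, if $\cM$ is as in Theorem~\ref{thm:main} and $H$ satisfies \eqref{eq:H}, every learner $\cL$ satisfies
\begin{equation}\label{eq:bobw}
J_T(\cL|w_{1:T})<\alpha^*\cdot OPT_*(w_{1:T})+R_{T,\cM}(\cL|w_{1:T})+\varepsilon .
\end{equation}
\end{theorem}

Take $\varepsilon=W^2$ and the learner of Section~\ref{sec:regret}(a). This learner has regret at most $R_T$ against $\mathcal K\cup\cM$, and it attains the ratio $\alpha^*$ up to an additive $R_T+W^2$. This recovers \cite[Theorem 7]{GASH23}. The proof of Theorem~\ref{thm:known} is in Appendix~\ref{app:known}.

\subsection{Best-of-Both-Worlds in Unknown Systems}

A learner who does not know $(A,B)$ cannot compute $\Kh_0$, so the stabilizing component must be arbitrary.

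\begin{theorem}[Arbitrary stabilizing component]\label{thm:unknown}
Let $\KK$ be any $(\kappa,\gamma)$-strongly stable matrix for $(A,B)$. Put $\theta'=10\kappa^5\sqrt b/\gamma$ and $\tau=\min(T,2/\gamma)$, and let $\cM$ be the $(H,\theta',\gamma/2)$-DAC class with stabilizing component $\KK$. There is a policy $\pi\in\cM$ such that, for all $w_{1:T}$ with $\|w_t\|\le W$,
\[
\big|J_T(\pi|w_{1:T})-J_T(\cA|w_{1:T})\big|\le\frac{2500\,W^2\kappa^{16}b^2\tau^2\,T}{\gamma^4}\,(1-\gamma/2)^H .
\]
Once the right side is less than $\varepsilon$, inequality \eqref{eq:bobw} holds for this class too.
\end{theorem}

This implies \cite[Theorem 14]{GASH23}, under the normalization $\beta\ge1$ used in its proof. With the learners of Section~\ref{sec:regret}(b) and (c) it gives the guarantees for unknown systems, \cite[Theorems 8 and 9]{GASH23}. In case (c) one first increases $\kappa$ and decreases $\gamma$ to cover the controller that the learner finds, which preserves Assumption~\ref{as}. The proof of Theorem~\ref{thm:unknown} is in Appendix~\ref{app:unknown}.

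\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Solving the recursion for $\nu_t$ in \eqref{eq:policy} shows that $\cA$ plays $u_t=\KK x_t+v_t$, where
\begin{equation}\label{eq:weights}
v_t=\sum_{i\ge0}M^{[i]}w_{t-1-i},\qquad
M^{[i]}=\big(\Kh_1\Sigma^{-1/2}Q^{1/2}-\Kh_0\big)\,(A-KQ^{1/2})^i .
\end{equation}
By Assumption~\ref{as} and $\Sigma\succeq I$, the two factors of $M^{[i]}$ have norms at most $2\kappa\sqrt b$ and $\kappa(1-\gamma)^i$. Thus $\|M^{[i]}\|\le\theta(1-\gamma)^i$, and the first $H$ weights define a policy $\pi\in\cM$. It plays $u_t=\KK x_t+v'_t$, where $v'_t$ is the part of the sum with $i<H$. Put $V=\theta W/\gamma\ge W$ and $\lambda=(1-\gamma)^H\in(0,1]$. Summing geometric series gives
\begin{equation}\label{eq:tail}
\|v_t\|,\ \|v'_t\|\le V,\qquad \|v'_t-v_t\|\le\lambda V .
\end{equation}

Fix $w_{1:T}$. For any sequence $p=(p_1,\dots,p_T)$, let $f(p)$ be the total cost of playing $u_t=\KK x_t+p_t$. The states and actions are affine in $p$, so $f$ is convex. It is also nonnegative. Choose
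\[
p=v+(v'-v)/\lambda .
\]
Then $\|p_t\|\le2V$ and $v'=(1-\lambda)v+\lambda p$, so
\[
f(v')\le(1-\lambda)f(v)+\lambda f(p)\le f(v)+\lambda f(p).
\]

It remains to bound $f(p)$. Under $p$ the state obeys $x_{t+1}=(A+B\KK)x_t+Bp_t+w_t$. Since $W\le V$, $\kappa\ge1$ and $\gamma\le1/2$,
\[
\|x_t\|\le\sum_{i\ge0}\kappa(1-\gamma)^i(2\kappa V+W)\le\frac{3\kappa^2V}{\gamma},
\qquad
\|u_t\|\le\kappa\|x_t\|+2V\le\frac{4\kappa^3V}{\gamma}.
\]
Hence $f(p)\le25\beta\kappa^6V^2T/\gamma^2$. The bounds \eqref{eq:tail} are symmetric in $v$ and $v'$, so
\begin{equation}\label{eq:key}
|f(v')-f(v)|\le\frac{25\beta\kappa^6V^2T}{\gamma^2}\,\lambda .
\end{equation}
Now $f(v')=J_T(\pi|w_{1:T})$, $f(v)=J_T(\cA|w_{1:T})$ and $V^2=4\kappa^4bW^2/\gamma^2$, which gives \eqref{eq:main}. Under \eqref{eq:H}, the right side of \eqref{eq:main} is at most $100\varepsilon/1088<\varepsilon$.
\end{proof}

\section{Conclusions, Open Problems and Limitations}

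The convexity that makes DACs learnable also shows that they approximate the competitive policy. The proof uses little about the costs: with $\cA$ held fixed, it gives \eqref{eq:main} for any convex, time-varying costs satisfying $0\le c_t(x,u)\le\beta(\|x\|^2+\|u\|^2)$.

As in \cite{GASH23}, the applications take the optimality of $\cA$ and the regret bounds from earlier work. Our proof of \eqref{eq:finite} uses the fact that a perturbation may point in any direction of the state space. It does not address models in which perturbations are confined to a subspace. We also leave untouched the question raised in \cite{GASH23} about nonlinear dynamics, where $f$ need not be convex.

\appendix

\section{Proofs for known systems}\label{app:known}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $(x^*_t,u^*_t)_{t\le T}$ be an optimal offline trajectory for $w_{1:T}$. Change the last perturbation so that it sends this trajectory to the origin:
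\[
\widetilde w=\big(w_1,\dots,w_{T-1},\ -Ax^*_T-Bu^*_T,\ 0,\ 0,\dots\big).
\]
Under $\widetilde w$, the actions $u^*_1,\dots,u^*_T,0,0,\dots$ produce the states $x^*_1,\dots,x^*_T,0,0,\dots$. Hence $OPT_*(\widetilde w)\le OPT_*(w_{1:T})$. The first $T$ states and actions of $\cA$ depend only on $w_{1:T-1}$, so \eqref{eq:cr} gives
\[
J_T(\cA|w_{1:T})\le J_\infty(\cA|\widetilde w)\le\alpha^*\cdot OPT_*(\widetilde w)\le\alpha^*\cdot OPT_*(w_{1:T}).
\]
This is \eqref{eq:finite}. With $\pi\in\cM$ from Theorem~\ref{thm:main}, we conclude that
\[
J_T(\cL|w_{1:T})-R_{T,\cM}(\cL|w_{1:T})\le J_T(\pi|w_{1:T})<J_T(\cA|w_{1:T})+\varepsilon\le\alpha^*\cdot OPT_*(w_{1:T})+\varepsilon .\qedhere
\]
\end{proof}

\section{Proofs for unknown systems}\label{app:unknown}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
The derivation of \eqref{eq:key} used only \eqref{eq:tail}, the conditions $V\ge W$ and $0<\lambda\le1$, and the strong stability of $\KK$. It therefore suffices to express $\cA$ in terms of the new $\KK$.

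Keep $M^{[i]}$ and $\theta$ from Section~\ref{sec:proof}, and put $F=A+B\Kh_0$. By \eqref{eq:weights}, the state of $\cA$ is
\[
x_t=\sum_{i\ge0}X_iw_{t-1-i},\qquad X_i=F^i+\sum_{j=0}^{i-1}F^{i-1-j}BM^{[j]} .
\]
The binomial theorem gives $(1-\gamma)^i+i\frac{\gamma}{2}(1-\gamma)^{i-1}\le(1-\gamma/2)^i$, so
\[
\|X_i\|\le\kappa(1-\gamma)^i+i\kappa^2\theta(1-\gamma)^{i-1}\le\frac{2\kappa^2\theta}{\gamma}(1-\gamma/2)^i .
\]
Along its own trajectory, $\cA$ plays $u_t=\KK x_t+v_t$, where now
\[
v_t=\sum_{i\ge0}N^{[i]}w_{t-1-i},\qquad N^{[i]}=M^{[i]}+(\Kh_0-\KK)X_i .
\]
Thus $f(v)=J_T(\cA|w_{1:T})$, with $f$ defined using the new $\KK$. Moreover,
\[
\|N^{[i]}\|\le\Big(1+\frac{4\kappa^3}{\gamma}\Big)\theta\,(1-\gamma/2)^i\le\theta'(1-\gamma/2)^i .
\]
Let $\pi\in\cM$ have the weights $N^{[0]},\dots,N^{[H-1]}$, and let $v'$ be the corresponding truncation of $v$. For $t\le T$ each sum has at most $T$ nonzero terms, so \eqref{eq:tail} holds with $V=\theta'W\tau\ge W$ and $\lambda=(1-\gamma/2)^H$. Substituting these values in \eqref{eq:key} gives the stated bound. Inequality \eqref{eq:bobw} follows from the last display of Appendix~\ref{app:known}.
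\end{proof}

\end{document}
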